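\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ray}{\mathcal{R}}
\newcommand{\Ball}{\mathcal{B}}

\begin{document}

\title{Bearing-Only Formation Stabilization with\\ Reciprocal Sensing and Arbitrarily Large Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic question about a formation control law is how much delay, sampling, and actuator lag it tolerates.
This paper studies the question for leaderless, infinitesimally bearing rigid formations with a common orientation, in which the two ends of each edge eventually act on the same measurements with the same weight.
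The lag must be finite but need not be small or known.
For agents starting at rest, the bearing-only law of Zhao and Zelazo is shown to reach the target shape from every initial formation other than the point reflections of the target and a ball whose radius is proportional to the lag.
The convergence is exponential if, in addition, the initial size exceeds three times this radius.
For single integrators with a periodic zero-order hold, the ball disappears and the convergence is exponential for every sampling period.
If the target points are distinct, almost every such sampled trajectory is free of collisions, whereas the continuous-time law can collide from an open set.
Finally, a variant with a vanishing time-dependent term is proved to converge asymptotically from every initial formation under every finite lag.
\end{abstract}

\section{Introduction}

Bearing-only formation control steers a team of agents to a prescribed shape using only the directions in which they see their neighbors \cite{ZZsurvey}.
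Its basic stability result is due to Zhao and Zelazo \cite[Thm.~11]{ZZ}, who extended planar work of Schoof, Chapman, and Mesbahi \cite{Schoof}.
Let $g_{ij}$ and $g_{ij}^*$ be the actual and desired bearings on an undirected graph.
If the target is infinitesimally bearing rigid, then
\begin{align}\label{eq_ideal}
\dot p_i=f_i(p)\triangleq-\sum_{j\in\N_i}(I_d-g_{ij}g_{ij}^\T)g_{ij}^*
\end{align}
converges exponentially to the target shape from every initial formation except a point reflection of it.

This paper removes two idealizations from that theorem.
The first is that bearings are measured continuously and velocity commands are executed at once.
In practice, images are sampled, their processing takes time, and vehicles have dynamics.
The second, which is pointed out in \cite{ZZ}, is that neighbors are assumed never to collide.
The two are related.
The linearized gain of an edge is inversely proportional to its length, so no lag is a small perturbation of \eqref{eq_ideal} when two neighbors are close.

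The theorem has been extended in many directions, including gradient laws \cite{Tron}, moving leaders \cite{ZLD}, finite-time convergence \cite{TranFT}, and special directed graphs \cite{LFF,Shi}.
Double integrators, nonholonomic agents, and Euler--Lagrange agents are treated in \cite{ZLD,TranKim,SongEL} by controllers designed for the model at hand, several of which need bearing rates.
Unknown disturbances are treated in \cite{Trinh26}, which also points to work on actuator faults and time delay.
Related coordination laws tolerate a limited lag: linear consensus has a finite delay margin \cite{OSM}, and the sampled formation controller of \cite{Wang} is shown to be locally stable below a maximal period.
We are not aware of a convergence result for a fixed bearing-only law that holds for all delays or all sampling periods.
The absence of collisions also remains a standard assumption \cite[Remark~1]{SongSing}, and the sufficient conditions in \cite{ZZ,Trinh26} require a small initial error.

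Our first contribution is to show that \eqref{eq_ideal} needs no smallness condition on the lag.
The model covers heterogeneous stable linear vehicles with positive definite steady-state gains, bounded delays, sampling, and intermittent sensing.
Its main restriction is reciprocity: the two ends of an edge may respond at different times, but they use the same measurements with the same total weight.
For agents starting at rest, Theorem~\ref{thm_main} gives convergence to the target outside the point reflections and a ball of explicit radius $\Lambda$.
It bounds the change of size by $2\Lambda$, and gives an exponential rate when the final size exceeds $\Lambda$.
The case $\Lambda=0$ is \cite[Thm.~11]{ZZ}.
In this generality the ball cannot be replaced by a null set.

The second part of the paper concerns sampled single integrators.
For every sampling period, we prove exponential convergence with exactly the exceptional set of \cite{ZZ} (Theorem~\ref{thm_sampled}).
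For a target with distinct points and almost every initial formation, no two agents ever meet, whether or not they are neighbors (Theorem~\ref{thm_collision}).
The corresponding statement for \eqref{eq_ideal} is false (Proposition~\ref{prop_collision}).

In the third part, we remove the exceptional set.
One law, with no parameter to tune, converges from every initial formation under every finite lag (Theorem~\ref{thm_global}).
It requires a common clock, and we prove no rate for it.

The mechanism behind these results is that a formation too small for its lag grows, and growth lowers the loop gain.
To prove this we adapt Novikoff's analysis of the perceptron \cite{Novikoff}, which compares a squared norm with an increasing inner product.
We apply it to a predicted state in the spirit of Artstein's reduction \cite{Artstein}.
Similar self-tuning occurs in gradient descent on scale-invariant losses \cite{Arora} and is built into adaptive low-gain integral control \cite{LT}.

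The paper is arranged as follows.
Section~\ref{sec_model} introduces the model, and Section~\ref{sec_main} analyzes \eqref{eq_ideal} within it.
Section~\ref{sec_sampled} treats sampling and collisions, and Section~\ref{sec_global} presents the global law.
Section~\ref{sec_conclusion} concludes.

\paragraph*{Notations}
There are $n\ge2$ agents in $\R^d$, $d\ge2$, with configuration $p=[p_1^\T,\dots,p_n^\T]^\T$.
The graph is undirected with $m$ edges, and $\N_i$ is the neighbor set of agent $i$.
Orient the edges arbitrarily.
For edge $k=(i,j)$, define $H_k\in\R^{d\times dn}$ by $H_kx=x_j-x_i$, and let $e_k=H_kp$ and $g_k=g_{ij}=e_k/|e_k|$.
Here $|\cdot|$ is the Euclidean norm.
For a unit vector $g$, let $P_g=I_d-gg^\T$.
The letter $C$ denotes positive constants that may depend on the data and the trajectory, but not on time.

\section{Formations with Finite Lag}\label{sec_model}

In this section, we describe how bearings are measured and how commands are executed.
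All vectors are expressed in a common reference frame.
The hypothesis on the desired bearings $\{g_k^*\}$ is the one used in \cite{ZZ}.

\begin{assumption}[Infinitesimal Bearing Rigidity]\label{as_rigid}
Some configuration $p^*$ has the bearings $\{g_k^*\}$, and every $x\in\R^{dn}$ with $P_{g_k^*}H_kx=0$ for all $k$ is a multiple of $p^*$ plus a translation.
\end{assumption}

The bearing of edge $k=(i,j)$ at time $t$ generates a command $u_k(t)\in\R^d$ for agent $j$ and the command $-u_k(t)$ for agent $i$.
A Borel measure $\mu_k$ on $[0,\infty)$ records which measurements are used and with what weight.
It is Lebesgue measure for continuous sensing and a sum of point masses for sampled sensing.

\begin{assumption}[Reciprocal Sensing]\label{as_sense}
Both ends of edge $k$ use the same measure $\mu_k$.
There are $T,\underline\mu,\bar\mu>0$ such that $\underline\mu\le\mu_k([t,t+T])\le\bar\mu$ for all $k$ and $t\ge0$.
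\end{assumption}

Agent $i$ has a symmetric positive definite steady-state gain $K_i\in\R^{d\times d}$.
Let $K=\mathrm{diag}(K_i)$, and equip $\R^{dn}$ with the inner product $\langle x,x'\rangle=x^\T K^{-1}x'$ and its norm $\|\cdot\|$.
The \emph{commanded configuration} is
\begin{align}\label{eq_q}
q(t)\triangleq q_0+K\sum_{k=1}^m\int_{[0,t]}H_k^\T u_k\,d\mu_k,\qquad q(0^-)\triangleq q_0.
\end{align}
It is where the agents would be after completing all commands generated so far.

\begin{assumption}[Finite Lag]\label{as_lag}
The motion $p$ is continuous, $q_0=p(0)$, and there are $B\ge0$ and $\alpha>0$ such that, for all $t\ge0$,
\begin{align}\label{eq_lag}
\|q(t)-p(t)\|\le B\sum_{k=1}^m\int_{[0,t]}\ee^{-\alpha(t-s)}|u_k(s)|\,\mu_k(ds).
\end{align}
\end{assumption}

Ideal single integrators have $K=I$ and $B=0$.
The following examples show what else is covered.

\begin{example}[Linear Vehicles, Delays, and Sampling]\label{ex_linear}
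Let the velocity of agent $i$ be the output of an exponentially stable finite-dimensional linear system $G_i(s)$, initially at rest, with $G_i(0)=K_i$.
Let the command of edge $k$ reach it after a constant delay $\tau_{ik}$, which may differ between the two ends.
With continuous sensing,
\begin{align*}
p_i(t)=p_i(0)+\sum_{k\ni i}\pm\int_0^t\Gamma_i(t-s-\tau_{ik})u_k(s)\,ds,
\end{align*}
where $\Gamma_i$ is the step response, taken to be zero at negative times.
Since $\Gamma_i(t)\to K_i$ exponentially, \eqref{eq_lag} holds.

The same is true if edge $k$ is sampled and held at its own instants $0=t_0<t_1<\cdots\to\infty$ with bounded gaps.
Then $\mu_k$ has mass $t_{l+1}-t_l$ at $t_l$, and $\Gamma_i$ is averaged over the holding interval.
Intermittent sensing corresponds to $d\mu_k=a_k(t)\,dt$ with $a_k(t)\in\{0,1\}$.
The graph seen at any one instant need not be connected.
\end{example}

\begin{example}[Time-Varying Delays]\label{ex_delay}
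Let $\dot p(t)=\sum_kH_k^\T u_k(t-\tau_k(t))$, where $\tau_k$ is any Borel function with values in $[0,\bar\tau]$ and $u_k$ vanishes at negative times.
Take $\mu_k$ to be the image of Lebesgue measure under $t\mapsto t-\tau_k(t)$, restricted to $[0,\infty)$.
Assumption~\ref{as_sense} holds with $T=2\bar\tau$, $\underline\mu=\bar\tau$, and $\bar\mu=3\bar\tau$.
The difference $q(t)-p(t)$ involves only commands generated in $[t-\bar\tau,t]$.
Hence \eqref{eq_lag} holds with $\alpha=1/\bar\tau$ and $B=\sqrt2\,\ee$.
\end{example}

A \emph{trajectory} of a control law is any motion on $[0,\infty)$, with Borel commands given by that law, that satisfies the stated assumptions.
Our results apply to every trajectory, so uniqueness is not needed.

\begin{problem}\label{problem}
Design $u_k$ from the bearing $g_k$, without knowledge of $K$, $\mu_k$, $B$, or $\alpha$, such that $p(t)$ converges to a configuration with bearings $\{g_k^*\}$.
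\end{problem}

We next fix coordinates.
Let $\kappa^2$ be the maximum of $\lambda_{\max}(K_i+K_j)$ over the edges.
Then
\begin{align}\label{eq_adjoint}
\begin{gathered}
\langle x,KH_k^\T u\rangle=(H_kx)^\T u,\\
\|KH_k^\T u\|\le\kappa|u|,\qquad |H_kx|\le\kappa\|x\|.
\end{gathered}
\end{align}
Place the origin at the weighted centroid of $q_0$, so that $q_0$ is orthogonal to all translations.
By \eqref{eq_adjoint}, so is $q(t)$.
We call the norm of such a configuration its \emph{size}.
For $K=I$, this is $\sqrt n$ times the scale defined in \cite{ZZ}.

Let $r$ be the centered copy of $p^*$ with $\|r\|=1$.
Then $H_kr=\ell_kg_k^*$ with $\ell_k>0$, and we set $\ell=\min_k\ell_k$.
Let $Y$ be the orthogonal complement of $r$ and the translations, and write
\begin{align*}
q(t)=c(t)r+y(t),\quad y(t)\in Y,\quad c_0\triangleq\langle q_0,r\rangle.
\end{align*}
With $\tilde q(s)\triangleq(q(s^-)+q(s))/2$, integration by parts for functions of bounded variation gives
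\begin{align}\label{eq_energy}
\|q(t')\|^2-\|q(t)\|^2=2\sum_k\int_{(t,t']}(H_k\tilde q)^\T u_k\,d\mu_k.
\end{align}
This also holds for $t=0^-$, with the integral taken over $[0,t']$.

We end the section with two lemmas that serve both control laws.
Given bounded Borel signals $\phi_k:[0,\infty)\to\R^d$, define
\begin{align*}
d\nu&\triangleq\sum_k|\phi_k|\,d\mu_k, &\rho(t)&\triangleq\int_{[0,t]}\ee^{-\alpha(t-s)}\nu(ds),\\
dJ&\triangleq\sum_k|\phi_k|^2d\mu_k, &W(t)&\triangleq\int_{[0,t]}\ee^{-\alpha(t-s)}J(ds).
\end{align*}
Let $J_t\triangleq J((t,\infty))$ and $M\triangleq m\bar\mu/(1-\ee^{-\alpha T})$.

\begin{lemma}\label{lem_kernel}
Under Assumption~\ref{as_sense}, the following hold for all $t\ge0$.
\begin{enumerate}[(a)]
\item $\rho(t)^2\le MW(t)$. If $J$ is a finite measure, then $\rho$ is square integrable and tends to zero.
\item $\int_{[0,t]}\rho\,d\nu\le MJ([0,t])$.
\item $\int_{(t,\infty)}\rho\,d\nu\le MJ_t+\rho(t)\sqrt{MJ_t}$.
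\item Both $\nu([t,t+T])$ and $\sup_{[t,t+T]}\rho$ are at most $\ee^{\alpha T}\rho(t+T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Covering by intervals of length $T$ shows that
\begin{align}\label{eq_M}
\sum_k\int_I\ee^{-\alpha|t-s|}\mu_k(ds)\le M
\end{align}
for $I=[0,t]$ and for $I=[t,\infty)$.
The Cauchy--Schwarz inequality then gives $\rho^2\le MW$.
If $J$ is finite, then $W\to0$ by dominated convergence, and $\int_0^\infty W\,dt=J([0,\infty))/\alpha$.
This proves (a).

For any interval $I$, the inequality $2|\phi_k(s)||\phi_{k'}(s')|\le|\phi_k(s)|^2+|\phi_{k'}(s')|^2$ and \eqref{eq_M} give
\begin{align}\label{eq_schur}
\iint_{s,s'\in I,\ s\le s'}\ee^{-\alpha(s'-s)}\nu(ds)\nu(ds')\le MJ(I).
\end{align}
Taking $I=[0,t]$ proves (b).
For $s'>t$, write
\begin{align*}
\rho(s')=\ee^{-\alpha(s'-t)}\rho(t)+\int_{(t,s']}\ee^{-\alpha(s'-s)}\nu(ds).
\end{align*}
Integrate against $\nu(ds')$, using Cauchy--Schwarz for the first term and \eqref{eq_schur} for the second.
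This proves (c).
Part (d) follows from the definition of $\rho$.
\end{proof}

\begin{lemma}\label{lem_shape}
Under Assumptions~\ref{as_rigid} and~\ref{as_sense}, suppose that $p$ is bounded and that $|P_{g_k^*}e_k|\le|e_k||\phi_k|$ for all edges and times.
If $\|p(s)-q(t)\|\le\varepsilon(t)$ for all $s\in[t,t+T]$, then
\begin{align*}
\|y(t)\|\le C\big(\rho(t+T)+\varepsilon(t)\big).
\end{align*}
\end{lemma}

\begin{proof}
For each $k$, averaging over $\mu_k$ gives a time $s_k\in[t,t+T]$ with $|\phi_k(s_k)|\le\nu([t,t+T])/\underline\mu$.
Since $P_{g_k^*}H_kr=0$,
\begin{align*}
|P_{g_k^*}H_ky(t)|=|P_{g_k^*}H_kq(t)|\le|e_k(s_k)||\phi_k(s_k)|+\kappa\varepsilon(t).
\end{align*}
By Assumption~\ref{as_rigid}, $y\mapsto\max_k|P_{g_k^*}H_ky|$ is a norm on $Y$.
The claim now follows from Lemma~\ref{lem_kernel}(d).
\end{proof}

\section{Bearing-Only Formation Control\\ with Finite Lag}\label{sec_main}

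In this section, we apply the law of \cite{ZZ}, unchanged, to agents with finite lag.

\subsection{The Control Law}

The edge commands of \eqref{eq_ideal} are
\begin{align}\label{eq_law}
u_k=\phi_k\triangleq P_{g_k}g_k^*.
\end{align}
They satisfy $|\phi_k|^2=(g_k^*)^\T\phi_k$.
When $e_k=0$, we allow $\phi_k$ to be any vector in the ball $|\phi|^2\le(g_k^*)^\T\phi$.
This convention includes ignoring the edge, and it includes Filippov solutions \cite{Filippov}.
Collisions therefore need not be excluded.
At all times,
\begin{align}\label{eq_props}
e_k^\T\phi_k=0,\quad |\phi_k|^2\le(g_k^*)^\T\phi_k,\quad |P_{g_k^*}e_k|\le|e_k||\phi_k|.
\end{align}
The last relation holds because $|P_{g_k^*}g_k|$ and $|P_{g_k}g_k^*|$ both equal the sine of the angle between $g_k$ and $g_k^*$.

Define the \emph{lag radius}
\begin{align*}
\Lambda\triangleq B\kappa M/\ell.
\end{align*}
For instance, $\Lambda\le19m\bar\tau/\ell$ in Example~\ref{ex_delay}.
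The analysis in \cite{ZZ} rests on the invariance of the size, which lag destroys.
The next lemma replaces it.

\begin{lemma}[Two Spheres]\label{lem_spheres}
Under Assumptions~\ref{as_rigid}--\ref{as_lag} and control law \eqref{eq_law}, $c$ is nondecreasing with $dc\ge\ell\,dJ$.
Moreover, for all $t\ge0$,
\begin{align}
\|q(t)-\Lambda r\|&\le\|p(0)-\Lambda r\|,\label{eq_in}\\
\|q(t)+\Lambda r\|&\ge\|p(0)+\Lambda r\|.\label{eq_out}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq_adjoint} and \eqref{eq_props}, $dc=\sum_k\ell_k(g_k^*)^\T\phi_k\,d\mu_k\ge\ell\,dJ$.

Assumption~\ref{as_lag} reads $\|q-p\|\le B\rho$.
Since $p$ is continuous and $\rho(s^-)\le\rho(s)$, we also have $\|\tilde q-p\|\le B\rho$.
Because $e_k^\T\phi_k=0$,
\begin{align}\label{eq_cross}
|(H_k\tilde q)^\T\phi_k|=|(H_k(\tilde q-p))^\T\phi_k|\le B\kappa\rho|\phi_k|.
\end{align}
Substituting this into \eqref{eq_energy} and using Lemma~\ref{lem_kernel}(b) gives
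\begin{align*}
\big|\|q(t)\|^2-\|p(0)\|^2\big|\le2B\kappa MJ([0,t])\le2\Lambda(c(t)-c_0).
\end{align*}
Since $\|q\pm\Lambda r\|^2=\|q\|^2\pm2\Lambda c+\Lambda^2$, this proves \eqref{eq_in} and \eqref{eq_out}.
\end{proof}

\subsection{Formation Stability Analysis}

Define the ray and the ball
\begin{align*}
\Ray\triangleq\{-\lambda r:\lambda\ge0\},\qquad \Ball\triangleq\{x:\|x+\Lambda r\|\le\Lambda\}.
\end{align*}
The ray consists of the point reflections of the target, together with the collapsed formation.
Every $x\in\Ball$ satisfies both $\|x\|\le2\Lambda$ and $\langle x,r\rangle\le0$.

\begin{theorem}[Stability under Finite Lag]\label{thm_main}
Under Assumptions~\ref{as_rigid}--\ref{as_lag}, every trajectory of \eqref{eq_law} converges to $c_\infty r$ for some $c_\infty\in\R$, and
\begin{align}\label{eq_total}
\sum_k\int_{[0,\infty)}|\phi_k|^2d\mu_k\le\frac{2(\|p(0)\|+\Lambda)}{\ell}.
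\end{align}
If $p(0)\notin\Ray\cup\Ball$, then the following hold.
\begin{enumerate}[(a)]
\item $c_\infty>0$, and hence $g_k(t)\to g_k^*$ for all $k$.
\item $\|p(0)+\Lambda r\|-\Lambda\le c_\infty\le\|p(0)-\Lambda r\|+\Lambda$. In particular, the initial and final sizes differ by at most $2\Lambda$.
\item The convergence is exponential if $c_\infty>\Lambda$, and thus whenever $\|p(0)\|>3\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(Convergence)}
By \eqref{eq_in}, $q$ is bounded and $c(t)$ increases to a limit $c_\infty\le\|p(0)-\Lambda r\|+\Lambda$.
Hence
\begin{align*}
\ell J([0,\infty))\le c_\infty-c_0\le2\|p(0)\|+2\Lambda,
\end{align*}
which is \eqref{eq_total}.
Lemma~\ref{lem_kernel}(a) now shows that $\rho\to0$, so $p$ is bounded and $p-q\to0$.
For $s\in[t,t+T]$,
\begin{align*}
\|p(s)-q(t)\|\le B\rho(s)+\kappa\nu([t,t+T])\le C\rho(t+T).
\end{align*}
Lemma~\ref{lem_shape} therefore gives
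\begin{align}\label{eq_y}
\|y(t)\|\le C\rho(t+T),
\end{align}
and $p(t)\to c_\infty r$.

\emph{(Sign and size of the limit)}
Letting $t\to\infty$ in \eqref{eq_out} gives $|c_\infty+\Lambda|\ge\|p(0)+\Lambda r\|$.
Suppose that $c_\infty+\Lambda<0$.
Then
\begin{align*}
\langle p(0)+\Lambda r,r\rangle=c_0+\Lambda\le c_\infty+\Lambda\le-\|p(0)+\Lambda r\|.
\end{align*}
By the equality case of Cauchy--Schwarz, $p(0)+\Lambda r$ is a nonpositive multiple of $r$.
Thus $p(0)\in\Ray$, which is excluded.
Consequently $c_\infty+\Lambda\ge\|p(0)+\Lambda r\|$, and the right side exceeds $\Lambda$ because $p(0)\notin\Ball$.
This proves (a) and (b).

\emph{(Rate)}
Suppose that $c_\infty>\Lambda$, and let $\delta(t)=c_\infty-c(t)$, so that $\delta(t)\ge\ell J_t$.
Let $t'\to\infty$ in \eqref{eq_energy}, and use \eqref{eq_cross} and Lemma~\ref{lem_kernel}(c).
This gives
\begin{align*}
c_\infty^2-c(t)^2-\|y(t)\|^2\le2\Lambda\delta(t)+C\rho(t)\sqrt{\delta(t)}.
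\end{align*}
By \eqref{eq_y} and Lemma~\ref{lem_kernel}(d), it follows that
\begin{align*}
(c_\infty+c(t)-2\Lambda)\delta(t)\le C\rho(t+T)\big(\rho(t+T)+\sqrt{\delta(t)}\big).
\end{align*}
The coefficient on the left tends to $2(c_\infty-\Lambda)>0$.
Hence, for large $t$,
\begin{align}\label{eq_delta}
\delta(t)\le C\rho(t+T)^2,
\end{align}
and so $J_t\le\delta(t-T)/\ell\le CW(t)$.

Let $U(t)=J_t+W(t)$.
By Fubini's theorem, $U(t)=\alpha\int_t^\infty W(s)\,ds$.
Thus $\dot U=-\alpha W\le-U/C$ for almost every large $t$, and $U$ decays exponentially.
Since $\rho^2\le MU$, so does $\rho$.
Part (c) now follows from \eqref{eq_lag}, \eqref{eq_y}, and \eqref{eq_delta}.
\end{proof}

For ideal agents $\Lambda=0$, and we recover the size invariance, the exceptional set, and the exponential convergence of \cite[Thm.~11]{ZZ}.
For any $\Lambda$, every initial formation with $\langle p(0),r\rangle>0$ reaches the target, however small it is relative to the lag.

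The ball is absent for many vehicles.

\begin{corollary}\label{cor_noball}
In Theorem~\ref{thm_main}, suppose that $\|q(t)\|\ge\|p(0)\|$ for all $t$.
Then $c_\infty\ge\|p(0)\|>0$ whenever $p(0)\notin\Ray$.
The supposition holds in Example~\ref{ex_linear} with continuous sensing and no delays, if each $G_i$ is scalar and $\mathrm{Im}\,G_i(\mathrm{i}\omega)\le0$ for all $\omega>0$.
\end{corollary}

\begin{proof}
We have $|c_\infty|\ge\|p(0)\|$.
If $c_\infty\le0$, then $c_0\le c_\infty\le-\|p(0)\|$, which forces $p(0)\in\Ray$.

For the vehicles described, $q_i-p_i$ is the response to $\dot q_i$ of the stable system $F_i(s)=(1-G_i(s)/G_i(0))/s$.
For $\omega>0$,
\begin{align*}
\mathrm{Re}\,F_i(\mathrm{i}\omega)=-\frac{\mathrm{Im}\,G_i(\mathrm{i}\omega)}{G_i(0)\omega}\ge0.
\end{align*}
Parseval's identity, applied to $\dot q_i$ truncated at time $t$, gives $\int_0^t(q_i-p_i)^\T\dot q_i\ge0$.
Since $\langle p,\dot q\rangle=0$, we obtain $\|q(t)\|^2-\|p(0)\|^2=2\int_0^t\langle q-p,\dot q\rangle\ge0$.
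\end{proof}

The corollary covers all velocity loops $b/(s+a)$ and $b/(s^2+a_1s+a_0)$ with positive coefficients, however lightly damped.
Under Assumption~\ref{as_lag} alone, the next example shows that the exceptional set can have interior.

\begin{example}\label{ex_sharp}
Take two agents in the plane with a fixed midpoint, $g_1^*=(1,0)$, $K_i=I_2/2$, and unit masses at the integer times.
Then $H_1q$ jumps by $\phi_1$ at each sample.
Let $e_1(0)=(-a,b)$ with $1<a<2$ and $b>0$ small.
Then $\phi_1(0)=(b^2,ab)/(a^2+b^2)$, so $H_1q(0)=(-a+O(b^2),b_1)$ with $0<b_1<2b$.

Let $e_1(1)=(-a,-b')$, where $b'=O(b)$ solves $ab'/(a^2+b'^2)=b_1$.
Then $H_1q(1)=(-a+O(b^2),0)$.
Put $e_1(t)=H_1q(1)$ for $t\ge2$, and interpolate linearly on $[0,1]$ and $[1,2]$.
All later commands vanish.
The lag is $O(b)=O(|\phi_1(0)|)$ on $[0,2]$ and zero afterwards, so \eqref{eq_lag} holds with constants independent of $(a,b)$.
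Each of these trajectories ends at a point reflection of the target.
\end{example}

\section{Bearing-Only Formation Control\\ with Sampled Measurements}\label{sec_sampled}

In this section, the agents are single integrators and $K=I$.
They sample the bearings with a common period $h>0$ and hold the command:
\begin{align}\label{eq_sampled}
\dot p(t)=f(p[l]),\quad lh\le t<(l+1)h,\quad p[l]\triangleq p(lh),
\end{align}
where $f=\sum_kH_k^\T\phi_k$.
Assumptions~\ref{as_sense} and~\ref{as_lag} hold by Example~\ref{ex_linear}.
The map $f$ is invariant under positive scaling, and differentiating \eqref{eq_law} gives
\begin{align}\label{eq_L}
f(r+x)=-Lx+O(\|x\|^2),\quad L\triangleq\sum_k\frac{H_k^\T P_{g_k^*}H_k}{\ell_k}.
\end{align}
By Assumption~\ref{as_rigid}, the symmetric matrix $L$ has range $Y$ and is positive definite on $Y$.

\subsection{Formation Stability Analysis}

\begin{theorem}[Exponential Convergence for Every Period]\label{thm_sampled}
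Under Assumption~\ref{as_rigid}, for every $h>0$ and every $p(0)\notin\Ray$, each trajectory of \eqref{eq_sampled} converges exponentially to $c_\infty r$, where
\begin{align*}
\|p(0)\|\le c_\infty\le\|p(0)\|+nh/\ell.
\end{align*}
\end{theorem}

\begin{proof}
Let $c_l=\langle p[l],r\rangle$.
Since $f(p)\perp p$,
\begin{align*}
\|p[l+1]\|^2-\|p[l]\|^2=h^2\|f(p[l])\|^2\ge0.
\end{align*}
As $q(t)=p[l+1]$ on $[lh,(l+1)h)$, Theorem~\ref{thm_main} and Corollary~\ref{cor_noball} give convergence and the lower bound.

The eigenvalues of the graph Laplacian are at most $n$, so $\|f\|^2\le n\sum_k|\phi_k|^2$.
The displayed increment is therefore at most $(nh/\ell)(c_{l+1}-c_l)$.
Hence the distance from $p[l]$ to $\frac{nh}{2\ell}r$ is nonincreasing, which gives the upper bound.
The exponential rate is proved in the Appendix.
\end{proof}

As in \cite{ZZ}, the constants in the exponential estimate depend on the initial formation.
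By \eqref{eq_L}, the equilibrium $cr$ is unstable when $0<c<h\lambda_{\max}(L)/2$.
This explains why the size is no longer invariant and why its bound grows linearly with $h$.

\subsection{Collision Avoidance}

A colliding trajectory of \eqref{eq_ideal} is shown in \cite{ZZ}.
We first prove that such trajectories need not form a null set.

\begin{proposition}\label{prop_collision}
For the triangle with $p_1^*=(0,0)$, $p_2^*=(4,0)$, and $p_3^*=(0,3)$, system \eqref{eq_ideal} has a nonempty open set of initial formations from which agents $1$ and $2$ collide in finite time.
\end{proposition}

\begin{proof}
Let $e=p_2-p_1$, $g=g_{12}$, $a=g_{12}^*$, and $w=P_{g_{13}}g_{13}^*-P_{g_{23}}g_{23}^*$.
Then $\dot e=2P_ga+w$, so
\begin{align*}
\frac{d|e|}{dt}=g^\T w,\qquad \dot g=\frac{P_g(2a+w)}{|e|}.
\end{align*}
If $g_{13}=g_{23}=b\triangleq(3,1)/\sqrt{10}$, then $w=w_0\triangleq(-1,3)/25$, and $w_0^\T(2a+w_0)=-8/125<0$.

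Let $\hat g$ be the direction of $2a+w_0$.
Choose $\gamma>0$ and a small closed spherical cap about $\hat g$ on which $g^\T w_0\le-2\gamma$.
On the boundary of the cap, $\hat g^\T P_g(2a+w_0)>0$.
By compactness, there is $\varepsilon>0$ such that, as long as $|w-w_0|\le\varepsilon$, the bearing $g$ cannot leave the cap and $d|e|/dt\le-\gamma$ within it.

Start with $0<|e|<1$, with $g$ in the interior of the cap, and with $|p_3-p_1-Rb|<1$.
These conditions define an open set.
All speeds are at most $2$, so for large $R$ the bound $|w-w_0|\le\varepsilon$ persists up to time $1/\gamma$.
Hence $|e|$ reaches zero before that time.
\end{proof}

Sampling removes this phenomenon.
We prove it for any \emph{prescribed schedule}, meaning times $0=t_0<t_1<\cdots\to\infty$ and rules, both independent of $p(0)$, of the following kind.
On $[t_l,t_{l+1})$, agent $i$ either rests or moves with velocity $f_i(p(t_{\sigma(i,l)}))$ for a specified $\sigma(i,l)\le l$.
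This includes \eqref{eq_sampled}, also when each agent has its own constant delay.

\begin{theorem}[Almost Global Collision Avoidance]\label{thm_collision}
Suppose that Assumption~\ref{as_rigid} holds and that the points of $p^*$ are distinct.
For every prescribed schedule and almost every $p(0)\in\R^{dn}$, we have $p_i(t)\ne p_j(t)$ for all $i\ne j$ and all $t\ge0$.
\end{theorem}

\begin{proof}
Let $\Omega$ be the set of configurations with distinct points.
Let $\Omega_l$ be the set of $p(0)$ for which $p(t_0),\dots,p(t_l)\in\Omega$.
The map $f$ is rational with no poles on $\Omega$, because $P_{g_k}=I_d-e_ke_k^\T/|e_k|^2$.
By induction, $p(t_{l+1})$ and the velocities on $[t_l,t_{l+1})$ are rational functions of $p(0)$ with no poles on $\Omega_l$.

We first exclude collisions at the times $t_l$.
All speeds are at most $n$.
Thus, if $x\in\Omega$ and $p(0)=\lambda x$, then for each fixed $l$,
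\begin{align}\label{eq_infinity}
\lambda x\in\Omega_l\text{ for large }\lambda,\qquad \lim_{\lambda\to\infty}p(t_l)/\lambda=x.
\end{align}
The set $\Omega_l\setminus\Omega_{l+1}$ lies in the zero set of the rational function $\prod_{i<j}|p_j(t_{l+1})-p_i(t_{l+1})|^2$.
By \eqref{eq_infinity}, this function is not identically zero.
Hence every $\Omega_l$ has full measure.

We next exclude collisions inside $(t_l,t_{l+1})$.
Fix $i\ne j$, and let $\chi_i,\chi_j\in\{0,1\}$ indicate whether these agents are scheduled to move on that interval.
If both rest, there is nothing to prove.
Otherwise, a collision requires their relative position at $t_l$ and their relative velocity to be linearly dependent.
The Gram determinant $D$ of these two vectors is rational in $p(0)$, so it suffices to show that $D\not\equiv0$.
By \eqref{eq_infinity} and scale invariance, $\lambda^{-2}D(\lambda x)$ tends to the Gram determinant of
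\begin{align}\label{eq_pair}
x_j-x_i\quad\text{and}\quad\chi_jf_j(x)-\chi_if_i(x).
\end{align}

Choose a unit vector $\omega\perp r_j-r_i$.
Define $\zeta\in\R^{dn}$ by $\zeta_j=\omega$, $\zeta_i=-\omega$, and zero elsewhere.
Then $\zeta\in Y$, so $\zeta=L\xi$ for some $\xi$.
At $x=r+\varepsilon\xi$, the vectors in \eqref{eq_pair} are, by \eqref{eq_L},
\begin{align*}
r_j-r_i+O(\varepsilon)\quad\text{and}\quad-\varepsilon(\chi_i+\chi_j)\omega+O(\varepsilon^2).
\end{align*}
For small $\varepsilon\ne0$, they are independent and $x\in\Omega$.
Thus $D\not\equiv0$.
A countable union over $l$, $i$, and $j$ completes the proof.
\end{proof}

For a target with distinct points, Theorems~\ref{thm_sampled} and~\ref{thm_collision} give an almost global result with no hypothesis on the trajectory.
For every $h>0$ and almost every $p(0)$, system \eqref{eq_sampled} converges exponentially to the target shape without a collision.
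Since the limit has distinct points, the separation along each such trajectory is bounded away from zero.
We do not claim a bound that is uniform in $p(0)$.

\section{Global Bearing-Only Formation Control}\label{sec_global}

In this section, we return to general finite lag and solve Problem~\ref{problem} for all initial conditions.

\subsection{A Bearing-Only Control Law}

Let $\eta(t)=(1+t)^{-5/4}$.
The proposed law is
\begin{align}\label{eq_global}
u_k=\phi_k+\eta(t)g_k^*,\qquad \phi_k\triangleq g_k^*-g_k.
\end{align}
Thus neighbor $j$ contributes $g_{ij}-(1+\eta(t))g_{ij}^*$ to the command of agent $i$.
When $e_k=0$, we allow $g_k$ to be any vector with $|g_k|\le1$.
At all times $|\phi_k|\le2$ and
\begin{align}\label{eq_props2}
e_k^\T\phi_k\le0,\quad|\phi_k|^2\le2(g_k^*)^\T\phi_k,\quad|P_{g_k^*}e_k|\le|e_k||\phi_k|.
\end{align}

Without $\eta$, this is the known gradient law \cite{Tron,ZLD}.
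It has no reflected equilibrium, but it can shrink the formation to a point.
The added term prevents this.
It is integrable, which keeps the formation bounded, while its tail $\int_t^\infty\eta$ is not square integrable, so the lag cannot conceal it.

The agents no longer need to start at rest.

\begin{assumption}\label{as_lag2}
The motion $p$ is continuous.
For some $q_0\in\R^{dn}$, $B,B_0\ge0$, and $\alpha>0$, inequality \eqref{eq_lag} holds with $B_0\ee^{-\alpha t}$ added to its right side.
\end{assumption}

This covers arbitrary initial internal states in Example~\ref{ex_linear}: one adds the total free displacement to $p(0)$ to obtain $q_0$.

\subsection{Formation Stability Analysis}

\begin{theorem}[Global Convergence]\label{thm_global}
Under Assumptions~\ref{as_rigid}, \ref{as_sense}, and~\ref{as_lag2}, every trajectory of \eqref{eq_global} converges to $c_\infty r$ with $0<c_\infty<\infty$.
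In particular, $g_k(t)\to g_k^*$ for all $k$.
\end{theorem}

\begin{proof}
Define $\nu$, $J$, and $\rho$ from the signals $\phi_k$ in \eqref{eq_global}.
For $s\le t$,
\begin{align*}
\eta(s)\le(1+t-s)^{5/4}\eta(t)\le C\ee^{\alpha(t-s)/2}\eta(t).
\end{align*}
Assumptions~\ref{as_sense} and~\ref{as_lag2} therefore show that both $\|q-p\|$ and $\|\tilde q-p\|$ are at most $B\rho+C\eta$.
Moreover, $\int\eta\,d\mu_k<\infty$, and \eqref{eq_props2} gives
\begin{align}\label{eq_dc}
dc\ge\frac\ell2\,dJ+\ell\eta\sum_kd\mu_k.
\end{align}

\emph{(Boundedness)}
Let $S(t)=\max\{\|q_0\|,\sup_{s\le t}\|q(s)\|\}$.
By \eqref{eq_dc}, $J([0,t])\le4S(t)/\ell$.
Since $e_k^\T\phi_k\le0$, at all times in $[0,t]$ we have
\begin{align*}
(H_k\tilde q)^\T u_k\le\kappa(B\rho+C\eta)|\phi_k|+\kappa S(t)\eta.
\end{align*}
Substituting this into \eqref{eq_energy} and using Lemma~\ref{lem_kernel}(b) gives $S(t)^2\le C(1+S(t))$.
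Hence $q$ and $p$ are bounded, $J$ is finite, and $c(t)$ increases to a finite limit $c_\infty$.

\emph{(Convergence)}
For $s\in[t,t+T]$, equation \eqref{eq_q} and Lemma~\ref{lem_kernel}(d) give $\|p(s)-q(t)\|\le C(\rho(t+T)+\eta(t))$.
By Lemma~\ref{lem_shape}, for all such $s$,
\begin{align}\label{eq_beta}
\|p(s)-c(t)r\|\le\beta(t)\triangleq C\big(\rho(t+T)+\eta(t)\big).
\end{align}
By Lemma~\ref{lem_kernel}(a), $\beta$ is square integrable and tends to zero.
Thus $p(t)\to c_\infty r$.

\emph{(Sign of the limit)}
Suppose that $c_\infty\le0$.
Integrating \eqref{eq_dc} over the disjoint intervals $[t+(2j-1)T,t+2jT]$, $j\ge1$, gives
\begin{align*}
-c(t)\ge\ell\underline\mu\sum_{j\ge1}\eta(t+2jT)\ge C^{-1}(1+t)^{-1/4}.
\end{align*}
The right side is not square integrable, whereas $\beta$ is.
Hence there are arbitrarily large $t$ with $\kappa\beta(t)<\ell|c(t)|$.
For such $t$, every edge $k$, and every $s\in[t,t+T]$, inequality \eqref{eq_beta} gives
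\begin{align*}
(g_k^*)^\T e_k(s)\le\ell_kc(t)+\kappa\beta(t)<0.
\end{align*}
Then $e_k(s)\ne0$ and $|\phi_k(s)|>1$, so $J([t,t+T])\ge\underline\mu$.
This contradicts the finiteness of $J$.
\end{proof}

The theorem also applies when the common frame is only reached asymptotically, as in \cite[Sec.~IV]{ZZ}.
Let $Q_i(t)\in SO(d)$ be the orientation of agent $i$, and let $g_{ij}^b=Q_i^\T g_{ij}$ be its local measurement.

\begin{corollary}\label{cor_frame}
Under Assumption~\ref{as_rigid}, let
\begin{align*}
\dot p_i=Q_i\sum_{j\in\N_i}\big(g_{ij}^b-(1+\eta)g_{ij}^*\big).
\end{align*}
If all $Q_i(t)$ converge exponentially to a common rotation $Q^*$, then every Filippov solution converges, and $g_{ij}^b(t)\to g_{ij}^*$ on all edges.
\end{corollary}

\begin{proof}
We have $\dot p=\sum_kH_k^\T u_k+w(t)$, where $u_k$ is the law \eqref{eq_global} for the bearings $\{Q^*g_k^*\}$ and $w$ decays exponentially.
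These bearings satisfy Assumption~\ref{as_rigid}.
With $q_0=p(0)+\int_0^\infty w$, Assumption~\ref{as_lag2} holds with $B=0$.
The claim follows from Theorem~\ref{thm_global}.
\end{proof}

\section{Conclusions and Future Works}\label{sec_conclusion}

This paper has shown that, for leaderless infinitesimally bearing rigid formations with reciprocal sensing, bearing-only stabilization does not require the lag to be small.
For agents starting at rest, lag enlarges the exceptional set of \cite{ZZ} by at most a ball.
For sampled single integrators it does not enlarge this set at all, and almost every trajectory avoids collisions when the target points are distinct.
A gradient law with a vanishing expansion term converges from every initial formation.

Several questions remain open.
The lag in Example~\ref{ex_sharp} is chosen according to the initial formation, and we do not know whether the ball can be replaced by a null set for all linear time-invariant vehicles.
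We also do not know whether global convergence under unknown lag is compatible with an exponential rate.
Finally, our convergence proofs use both reciprocity and the freedom of the size.
They do not cover directed graphs, neighbors that sample their common edge at unrelated instants, or leaders that fix the size.

\appendix[Proof of the Rate in Theorem~\ref{thm_sampled}]

Write $p[l]=c_lr+y_l$ with $y_l\in Y$.
We already know that $c_l$ increases to $c_\infty>0$.
By \eqref{eq_props} and Assumption~\ref{as_rigid}, $\|y_l\|\le C\max_k|\phi_k(lh)|$.
Hence $\sum_l\|y_l\|^2<\infty$ by \eqref{eq_total}.
For large $l$, expanding $f(p[l])=f(r+y_l/c_l)$ gives
\begin{align*}
y_{l+1}=(I-hL/c_l)y_l+c_l^{-2}\Phi(y_l)+O(\|y_l\|^3),
\end{align*}
where $\Phi:Y\to Y$ is homogeneous quadratic.
The difficulty is that the limiting linear part may have the eigenvalue $-1$.
Let $Z$ be the eigenspace of $L$ for the eigenvalue $2c_\infty/h$, which may be trivial.
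Write $y_l=z_l+w_l$ with $z_l\in Z$ and $w_l\perp Z$.

We first estimate $w_l$.
In an eigenbasis of $L$, each coordinate of $w_l$ satisfies $x_{l+1}=b_lx_l+O(\|y_l\|^2)$, where $b_l$ converges to a number of modulus different from one.
Solve the contracting coordinates forward in time, and the expanding ones backward using $y_l\to0$.
This gives $\theta\in(0,1)$ and $C$ such that, for all large $l_0$ and all $l\ge l_0$,
\begin{align}\label{eq_w}
\|w_l\|\le C\theta^{l-l_0}\|w_{l_0}\|+C\sum_{j\ge l_0}\theta^{|l-j|}\|y_j\|^2.
\end{align}
In particular, $\sum_l\|w_l\|<\infty$.

We next estimate $z_l$.
Let $\Phi_Z$ be the component of $\Phi$ in $Z$, and put
\begin{align*}
a_l=\frac{2c_\infty}{c_l}-1=1+\varepsilon_l,\qquad R_l=(\|w_l\|+\|y_l\|^2)\|y_l\|.
\end{align*}
Because $c_l$ increases to $c_\infty$, the numbers $\varepsilon_l$ are nonnegative and decrease to zero for large $l$.
We have
\begin{align*}
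z_{l+1}&=-a_lz_l+c_l^{-2}\Phi_Z(z_l)+O(R_l),\\
y_{l+1}&=-a_lz_l+O(\|w_l\|+\|y_l\|^2).
\end{align*}
The second relation gives $\Phi_Z(y_{l+1})=a_l^2\Phi_Z(z_l)+O(R_l)$.
Therefore
\begin{align*}
z_{l+2}=a_la_{l+1}z_l+\Big(\frac{a_l^2}{c_{l+1}^2}-\frac{a_{l+1}}{c_l^2}\Big)\Phi_Z(z_l)+O(R_l).
\end{align*}
The coefficient in parentheses is $O(\varepsilon_l)$.
Thus, for large $l$,
\begin{align*}
\|z_{l+2}\|&\ge(1+\varepsilon_l)\|z_l\|-C\varepsilon_l\|z_l\|^2-CR_l\\
&\ge\|z_l\|-CR_l.
\end{align*}
Since $z_l\to0$, summation gives $\|z_l\|\le\gamma_lA_l$, where
\begin{align*}
A_l\triangleq\sup_{j\ge l}\|y_j\|,\qquad\gamma_l\triangleq C\sum_{j\ge l}(\|w_j\|+\|y_j\|^2)\to0.
\end{align*}

Combining this with \eqref{eq_w} yields
\begin{align*}
A_{l_0+N}\le(\gamma_{l_0}+C\theta^N+CA_{l_0})A_{l_0}.
\end{align*}
Fix $N$ with $C\theta^N\le1/4$.
Then $A_{l_0+N}\le A_{l_0}/2$ for all large $l_0$, so $y_l$ decays exponentially.
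On the $l$th holding interval $\|\dot p\|=O(\|y_l\|)$, and hence $p(t)$ converges exponentially. \hfill$\square$

\end{document}
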